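# Approximating the Connected Subgraph Detection SDP with Nonnegative Scores in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Aksoylar, Orecchia and Saligrama (2017) relax the search for an anomalous connected subgraph of conductance $\gamma$ to a semidefinite program (SDP), and treat a penalized form of it by mirror descent. On bounded-degree graphs, their analysis needs $\Omega(\gamma^{-4})$ iterations before the connectivity constraint has any effect, and it does not guarantee a feasible output. We remove both limitations for nonnegative score matrices.

Let $N$ be the input size, let the scores lie in $[0,1]$, and let $\gamma$ and $\epsilon$ be at least inverse polynomial in $N$. We give a deterministic algorithm that uses $N^{1+o(1)}\epsilon^{-4}$ arithmetic operations, whatever the conductance and the degrees. It returns an exactly feasible rank-one solution, and a dual certificate of optimality up to a factor $1+\epsilon$ and an inverse-polynomial additive term. The same guarantee holds for a cut relaxation that is exact on indicator vectors, and so avoids the quadratic loss of Cheeger's inequality.

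## 1. Introduction

An outbreak in a contact network, or an intrusion in a computer network, raises the measurements on a connected set of vertices. The usual test for such an event maximizes a score over connected sets, which is computationally hard. Aksoylar et al. (2017), henceforth AOS, fix a root, ask for conductance at least $\gamma$ towards it, and relax this requirement to a linear matrix inequality $Q_\gamma(M)\succeq0$. They prove that sets of conductance $\gamma$ satisfy the inequality, that feasible solutions have connected support, and that nonnegative scores admit a rank-one optimum (their Theorems 3.2–3.4).

Their algorithm allows a violation $Q_\gamma(M)\succeq-sD$, where $D$ is the degree matrix, at a price $s/\delta_0$. Their Lemma 4.1 bounds the gradients by $2/\delta_0$. This gives $O(\delta_0^{-2}\epsilon^{-2}\log n)$ iterations for additive error $\epsilon$, each reading the whole graph.

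This bound deteriorates as the anomaly grows. On a bounded-degree graph, every nonnegative $M$ of unit trace satisfies $Q_\gamma(M)\succeq-O(\gamma^2)D$. So unless $\delta_0\epsilon=O(\gamma^2)$, the guarantee is already met by the top eigenvector of the score matrix, which ignores the graph. In the informative regime the iteration bound is therefore $\Omega(\gamma^{-4})$. A set of $k$ vertices in such a graph has $\gamma=O(1/k)$, so this means $\Omega(k^4)$ passes over the graph. Moreover, the connectivity theorem does not apply to a solution that violates the constraint.

For nonnegative scores and inverse-polynomial parameters, Theorem 4.1 improves on this in three ways.

1. **Running time.** We approximate the same SDP in $N^{1+o(1)}\epsilon^{-4}$ operations on every graph, with no polynomial dependence on $1/\gamma$ or on the degrees. For $\epsilon=N^{-o(1)}$, this is within a factor $N^{o(1)}$ of reading the input.
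2. **Quality of the output.** The solution is exactly feasible, so its support is connected. Its error is multiplicative, apart from an inverse-polynomial term, and is certified by a dual vector.
3. **No Cheeger loss.** The algorithm also handles a relaxation that imposes the conductance requirement directly on all cuts.

We write both relaxations as saddle-point problems in a vector of vertex weights and a vector of vertex potentials. The weights are updated one coordinate at a time, and the potentials one cut at a time. For the SDP the function being minimized need not be convex. We show that its approximate stationary points nevertheless yield near-optimal primal and dual solutions.

### 1.1. Related Work

Linear matrix inequalities for connectivity were proposed by Qian et al. (2014) and Qian & Saligrama (2014). Sharpnack et al. (2013) and Zhou & Chen (2016) optimize different formulations of the detection problem. We know of no later improvement to the guarantee of AOS for their relaxation.

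General interior point methods (e.g., Jiang et al., 2020) reach high accuracy, but work with dense $n\times n$ matrices. Width-independent solvers (e.g., Allen-Zhu et al., 2016) address packing and covering SDPs, whereas here the semidefinite variable occurs on both sides of the Laplacian inequality.

Almost-linear algorithms are known for flows with edge-separable convex costs (Chen et al., 2022), and Wice (2026) gives a near-linear algorithm for minimum-cost flow. Our dual objective is a largest eigenvalue, which is not edge-separable.

Our main external tool is the min-ratio cut data structure of van den Brand et al. (2024), also used for maximum flow by Li (2026) and Li & Wice (2026). Descent by small $\ell_1$ steps with lazily updated gradients, and the power barrier, come from Chen et al. (2022) and van den Brand et al. (2024). We also adapt Picone's inequality (see Allegretto & Huang, 1998), Doob's transform, the comparison argument of nonlinear Perron–Frobenius theory (Lemmens & Nussbaum, 2012), and expander trimming (Saranurak & Wang, 2019).

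## 2. Connected Subgraph Detection

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices, degrees $d_i$ and a root $r$. Write $\partial T$ for the set of edges leaving $T$. A set $S\ni r$ has *anchored conductance* at least $\gamma$ if

$$|E(T,S\setminus T)|\ge\gamma\sum_{i\in T}d_i\qquad\text{for all }T\subseteq S\setminus\{r\}.\tag{1}$$

Every connected $S\ni r$ satisfies (1) with $\gamma=1/(2|E|)$, so smaller values are never needed.

The detection problem is to maximize $\mathbf 1_S^\top C\mathbf 1_S/|S|$ subject to (1). We assume that the score matrix is given as

$$C=C_0+BB^\top,$$

where $C_0$ is symmetric, $C_0$ and $B$ are entrywise nonnegative, and $B$ has no zero column. We scale $C$ so that its entries are at most 1. The input size is

$$N=n+|E|+\operatorname{nnz}(C_0)+\operatorname{nnz}(B).$$

For the elevated-mean statistic with nonnegative observations, $B$ is the single column of observations and $N=O(|E|)$.

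Running times count arithmetic operations on real numbers, including powers. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\odot$ is the entrywise product.

## 3. Relaxation

### 3.1. Spectral and Cut Constraints

Call $z\in\mathbb R^V$ *anchored* if $z_r=0$. For $p\in\{1,2\}$, define

$$\mathcal E_M(z)=\sum_{\{i,j\}\in E}M_{ij}|z_i-z_j|^p,\qquad \mathcal V_M(z)=\sum_{i\in V}d_iM_{ii}|z_i|^p.$$

We write $\mathcal E_x$ and $\mathcal V_x$ when $M=xx^\top$. For $\tau>0$, consider the constraint

$$\mathcal E_M(z)\ge\tau\,\mathcal V_M(z)\qquad\text{for all anchored }z,\tag{2}$$

and the program

$$\mathrm{OPT}=\max\{C\cdot M:\ M\succeq0,\ M\ge0,\ \operatorname{tr}M=1,\ M\text{ satisfies (2)}\}.\tag{3}$$

The matrix supported on the entry $(r,r)$ is feasible, so $\mathrm{OPT}\ge C_{rr}$. It is enough to check (2) for $z\ge0$, since replacing $z$ by $|z|$ cannot increase the left side.

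For $p=2$ and $\tau=\gamma^2/2$, constraint (2) is the inequality of AOS:

$$Q_\gamma(M)=L_{G[M]}-\tfrac{\gamma^2}{2}L_{\mathrm{Star}^{(r)}[M]}\succeq0.$$

This inequality can overstate conductance quadratically. On the complete graph it accepts $S=V$ with $\gamma=\sqrt{2/(n-1)}$, although the anchored conductance is $1/(n-1)$. The choice $p=1$ has no such loss.

**Proposition 3.1.** *Let $M\succeq0$ and $M\ge0$. For $p=1$ and $\tau=\gamma$, constraint (2) is equivalent to*

$$\sum_{\{i,j\}\in\partial T}M_{ij}\ge\gamma\sum_{i\in T}d_iM_{ii}\qquad\text{for all }T\subseteq V\setminus\{r\}.\tag{4}$$

*For $S\ni r$, the matrix $\mathbf 1_S\mathbf 1_S^\top/|S|$ satisfies (4) if and only if $S$ satisfies (1). Moreover, (4) implies (2) with $p=2$ and $\tau=\sqrt{1+\gamma^2}-1\ge\gamma^2/2-\gamma^4/8$.*

For either $p$, the support of a feasible $xx^\top$ is connected and contains $r$. Otherwise the indicator of a component that misses $r$ would violate (2).

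### 3.2. Primal and Dual Solutions

A *certificate* is a pair $(z,\Lambda)$, with $z\ge0$ anchored, such that

$$u^\top Cu+\mathcal E_u(z)-\tau\mathcal V_u(z)\le\Lambda\|u\|^2\qquad\text{for all }u\ge0.\tag{5}$$

A certificate proves $\mathrm{OPT}\le\Lambda$. Indeed, for feasible $M$ take $u_i=\sqrt{M_{ii}}$, as in Theorem 3.4 of AOS. Then $M_{ij}\le u_iu_j$, so the left side of (5) is at least $C\cdot M$.

On the primal side, a small additive violation of (2) can be removed at little cost.

**Lemma 3.2.** *Let $\beta,\kappa,\tau\in(0,1]$ and $x\in\mathbb R^V_{>0}$, with all these numbers between $N^{-O(1)}$ and $N^{O(1)}$. Suppose that*

$$\mathcal E_x(z)+\kappa\|z\|_p^p\ge(1+\beta)\tau\,\mathcal V_x(z)\qquad\text{for all anchored }z.\tag{6}$$

*In deterministic time $N^{1+o(1)}$ we can find $x'$ with $0\le x'\le x$ and $x'_r=x_r$, such that $x'x'^\top$ satisfies (2) and $\|x-x'\|^2\le9n\kappa/(\beta\tau)$.*

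## 4. Cut Descent on SDPs

We now state the main result. All proofs are in the Appendix.

**Theorem 4.1.** *Fix $c\ge1$ and $p\in\{1,2\}$. Let $G$, $r$ and $C$ be as in Section 2, and let $\tau,\epsilon\in[N^{-c},1]$. A deterministic algorithm using $N^{1+o(1)}\epsilon^{-4}$ arithmetic operations returns a unit vector $\hat x\ge0$ and a certificate $(z,\Lambda)$ such that $\hat x\hat x^\top$ is feasible for (3) and*

$$\hat x^\top C\hat x\le\mathrm{OPT}\le\Lambda\le(1+\epsilon)\,\hat x^\top C\hat x+N^{-c}.$$

*If $C_{rr}\ge N^{-c}$, the additive term can be omitted.*

If $C_{rr}<N^{-c}$, we add $N^{-c}$ to the diagonal of $C_0$. This shifts every objective value and certificate bound by $N^{-c}$. It therefore suffices to prove the purely multiplicative guarantee when $\mathrm{OPT}\ge N^{-c}$ and $\|C\|\le2n$, which we assume from now on. We may also increase $N$ until it exceeds any given constant.

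### 4.1. The Potential Function

Call a positive quantity *moderate* if it lies between $N^{-O(1)}$ and $N^{O(1)}$, with exponents that depend only on $c$. Put $R=c_R\ln N$, where the constant $c_R$ is large enough that the moderate quantities in the proofs lie in $[e^{-R},e^R]$. Their exponents do not depend on $c_R$, so this choice is not circular. For an accuracy parameter $\delta\in[N^{-c-1},R^{-2}]$, set

$$\beta=\delta R,\qquad \xi=\delta/100,\qquad \kappa=N^{-6c-9}.$$

**Weights.** Let $J$ index the columns of $B$. The weight vector is $x=(x_V,x_J)\in\mathbb R_{>0}^{V\cup J}$. Define

$$\hat C=\begin{pmatrix}C_0&B\\B^\top&0\end{pmatrix},\qquad\text{so that}\qquad x^\top\hat Cx\le x_V^\top Cx_V+\|x_J\|^2.\tag{7}$$

Put $d_i=0$ for $i\in J$. Let $k_i$ be $1+d_i$ plus the number of nonzeros in row $i$ of $\hat C$. Then $K=\sum_ik_i=O(N)$.

**Potentials.** We use an auxiliary graph with node set $V\cup E$. For $h\in\mathbb R^{V\cup E}$, its arcs and the differences across them are

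$$(\nabla h)_{ij}=h_{\{i,j\}}-h_i\quad\text{for each ordered pair with }\{i,j\}\in E,\qquad (\nabla h)_i=h_i-h_r\quad\text{for }i\in V\setminus\{r\}.$$

The algorithm keeps potentials $y$, normalized so that $y_r=0$, whose *slacks* $s=\nabla y$ are positive. Note that $s_{ij}^p+s_{ji}^p\ge|y_i-y_j|^p$. The arcs have barrier weights $b_{ij}=1$ and $b_i=9d_i$.

**The saddle function.** Let $\lambda>0$ be a guess for $\mathrm{OPT}$. Put $\lambda_i=\lambda$ for $i\in V$ and $\lambda_i=1$ for $i\in J$. With the convention $s_i=0$ for $i\in J\cup\{r\}$, let

$$q_i=e^{3\beta}(\lambda_i+\tau d_is_i^p).$$

Let $H$ be the symmetric nonnegative matrix defined by

$$x^\top Hx=x^\top\hat Cx+\sum_{\{i,j\}\in E}x_ix_j(s_{ij}^p+s_{ji}^p).$$

For any positive vector $s$ indexed by the arcs $a$, define

$$\Phi(x,s)=x^\top Hx-\frac{2}{2+\delta}\sum_iq_ix_i^{2+\delta}+2\sum_ik_i\ln x_i+\kappa\sum_is_i^p+R\sum_ab_as_a^{-1/R},$$

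and $F(s)=\max_{x>0}\Phi(x,s)$. We also write

$$\Pi=\sum_iq_ix_i^{2+\delta},\qquad \rho_i(x,s)=\frac{x_i(Hx)_i+k_i}{q_ix_i^{2+\delta}}.$$

Differentiation in the weights gives

$$\frac{\partial\Phi}{\partial\ln x_i}=2\big(x_i(Hx)_i+k_i\big)(1-1/\rho_i).\tag{8}$$

The derivative in $s_a$ is $g_a=g_a^+-g_a^-$, where

$$\begin{aligned}g_{ij}^+&=p\,x_ix_js_{ij}^{p-1},&\qquad g_{ij}^-&=s_{ij}^{-1-1/R},\\ g_i^+&=p\,\kappa s_i^{p-1},& g_i^-&=p\,\mu_is_i^{p-1}+9d_is_i^{-1-1/R},\end{aligned}$$

and $\mu_i=\frac{2}{2+\delta}e^{3\beta}\tau d_ix_i^{2+\delta}$. Put $\ell_a=g_a^++g_a^-$.

These expressions are built from monomials with bounded exponents, which gives the following *stability property*. If all entries of $x$ and $s$ change by factors within $e^{\pm\eta}$, where $\eta\le1$, then $\ln\rho_i$ and $\ln\ell_a$ change by $O(\eta)$, and $g_a$ changes by $O(\eta)\ell_a$.

**Lemma 4.2.** *Let $s>0$.*

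*(a) The function $\Phi(\cdot,s)$ has a unique maximizer $x^*$. If $|\ln\rho_i(x,s)|\le\eta$ for all $i$, then $|\ln(x_i/x_i^*)|\le\eta/\delta$ for all $i$. The function $F$ is continuously differentiable, with $\partial F/\partial s_a=g_a(x^*,s)$. Writing $\Pi^*$ for $\Pi$ at $x^*$,*

$$F(s)=\frac{\delta}{2+\delta}\Pi^*-K+2\sum_ik_i\ln x_i^*+\kappa\sum_is_i^p+R\sum_ab_as_a^{-1/R}.\tag{9}$$

*(b) If $\lambda$ is moderate and $F(s)\le N^2$, then every $x_i^*$ is moderate, $N^{-O(R)}\le s_a\le N^{O(1)}$ for every arc, and $F(s)\ge-O(NR)$.*

### 4.2. Stationary Pairs

Consider a pair $(x,s)$ with $x>0$ and $s=\nabla y>0$. It is *warm* for $\lambda$ if

$$-O(NR)\le\Phi(x,s)\le F(s)\le O(NR),$$

with constants that are fixed throughout the algorithm. It is *stationary* if $|\ln\rho_i|\le\xi$ for all $i$ and

$$|\langle g,\nabla h\rangle|\le\xi\sum_a\ell_a|(\nabla h)_a|\qquad\text{for all }h.\tag{10}$$

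**Lemma 4.3.** *Let $\lambda$ be moderate, and let $(x,s)$ be stationary with $F(s)\le N^2$. Put $\theta=e^{-5\beta}$ and $\sigma=e^{10\beta R}$.*

*(a) All $x_i$ and all $s_a$ are moderate.*

*(b) The vector $x_V$ satisfies (6).*

*(c) With $z_i=\sigma^{4/p}y_i^\theta$ for $i\in V$, the pair $(z,\sigma^6\lambda)$ is a certificate.*

*(d) If $x_V^\top Cx_V<\lambda\|x_V\|^2+1$, then this $z$ satisfies $\kappa\|z\|_p^p=O(N)$, and $(x,s)$ is warm for $e^{-\delta}\lambda$.*

Thus a stationary pair either provides a nearly feasible solution of value at least $\lambda$, or allows us to lower $\lambda$ and continue.

### 4.3. Finding a Stationary Pair

We use the following result, stated here with detection threshold 1 and the largest permitted step.

**Theorem 4.4** (van den Brand et al., 2024, Definition 5.2 and Theorem 5.4). *Consider a connected graph with $O(N)$ arcs, capacities $w_a\in[1/U,U]$ and gradients $\bar g_a\in[-U,U]$, where $\log U=\log^{O(1)}N$. For some $\alpha=N^{o(1)}$ with $\alpha\ge1$, a deterministic data structure maintains node potentials $y$ and supports inserting or deleting an arc, changing a gradient, and reading a potential.*

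*After each update it holds an implicit step $\Delta$, a multiple of $\nabla\mathbf 1_S$ for some node set $S$. It returns the number $\Gamma=-\langle\bar g,\Delta\rangle$, and guarantees*

$$\sum_aw_a|\Delta_a|\le1,\qquad \Gamma\ge\frac1\alpha\max_{\nabla h\ne0}\frac{|\langle\bar g,\nabla h\rangle|}{\sum_aw_a|(\nabla h)_a|}.$$

*A toggle adds $\Delta$ to $\nabla y$ and reports a set of arcs. This set includes every arc for which $w_a(\nabla y)_a$ has changed by at least 1 since the arc was last inserted or reported. Initialization takes time $N^{1+o(1)}$, each operation takes amortized time $N^{o(1)}$, and $t$ toggles report at most $tN^{o(1)}$ arcs in total.*

Let $\nu=c_\nu\delta^2/\alpha$ for a small constant $c_\nu>0$. The true slacks $s$ are held implicitly by the data structure, and we store approximations $\bar s$. To *refresh* an arc $a$ is to set $\bar s_a=s_a$, and then $\bar g_a=g_a(x,\bar s)$ and $\bar\ell_a=\ell_a(x,\bar s)$.

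**Algorithm 1 (Cut descent).** Given a warm pair, refresh all arcs and repeat the following steps.

1. While some $i$ has $|\ln\rho_i(x,\bar s)|>\nu$, multiply $x_i$ by $e^{\pm\nu/6}$, with the sign of $\ln\rho_i$. After each such update, refresh the at most $2d_i+1$ arcs whose $g_a$ depends on $x_i$.
2. Delete and reinsert each newly refreshed arc, with capacity $\bar\ell_a/\nu$ and gradient $\bar g_a$. On the first pass, initialize the data structure instead.
3. If $\Gamma<\nu\xi/(2\alpha)$, return $(x,s)$. Otherwise toggle, and refresh the reported arcs.

**Lemma 4.5.** *For moderate $\lambda$ and a warm input, Algorithm 1 returns a stationary pair with $F(s)\le N^2$ in $N^{1+o(1)}\delta^{-4}$ operations.*

### 4.4. The Full Algorithm

A certificate found at one accuracy provides a starting point for the next.

**Lemma 4.6.** *Let $(z,\Lambda)$ be a certificate with $\Lambda$ moderate and $\kappa\|z\|_p^p=O(N)$. In $O(N)$ operations we can construct a pair that is warm for $\lambda=e^\beta\Lambda$.*

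**Algorithm 2.** Start with the certificate $(z,\Lambda)=(0,2n)$. Run the following round for $\delta=R^{-2},R^{-2}/2,R^{-2}/4,\dots$, ending with the first value that is at most $\epsilon/(126R^2)$.

1. Set $\lambda=e^\beta\Lambda$ and construct a warm pair by Lemma 4.6.
2. Run Algorithm 1 on the current pair.
3. If $x_V^\top Cx_V<\lambda\|x_V\|^2+1$, replace $(z,\Lambda)$ by the certificate of Lemma 4.3(c), replace $\lambda$ by $e^{-\delta}\lambda$, and return to step 2.
4. Apply Lemma 3.2 to $x_V$ and set $\hat x=x'/\|x'\|$.

After the last round, output $\hat x$ and $(z,\Lambda)$.

## 5. Discussion

For nonnegative scores and fixed accuracy, both relaxations can be approximated in almost-linear time over the whole meaningful range of $\gamma$. The result is asymptotic: the factor $N^{o(1)}$ is large, and we have neither implemented the method nor analyzed its bit complexity. Our exponent of $1/\epsilon$ is 4, whereas mirror descent has exponent 2 for the penalized problem at a fixed margin. Finally, Theorem 4.1 compares the output with the optimum of the relaxation. It does not bound the gap between that optimum and the best set satisfying (1).

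# Appendix

### Proof of Proposition 3.1

*Proof.* Taking $z=\mathbf 1_T$ in (2) gives (4). Conversely, integrating (4) over the level sets of an anchored $z\ge0$ gives (2). For $M=\mathbf 1_S\mathbf 1_S^\top/|S|$, inequality (4) for $T$ is inequality (1) for $T\cap S$.

The last claim follows by the usual Cheeger argument. Let $z\ge0$ be anchored, and write $\mathcal E$ and $\mathcal V$ for the two forms at $z$ with $p=2$. Since $M\succeq0$, we have $2M_{ij}z_iz_j\le M_{ii}z_i^2+M_{jj}z_j^2$. Hence $\sum_EM_{ij}(z_i+z_j)^2\le\mathcal E+2\mathcal V$. Applying the $p=1$ constraint to $z\odot z$, and then Cauchy–Schwarz, gives

$$\gamma\mathcal V\le\sum_{\{i,j\}\in E}M_{ij}|z_i^2-z_j^2|\le\sqrt{\mathcal E(\mathcal E+2\mathcal V)}.$$

Thus $(\mathcal E+\mathcal V)^2\ge(1+\gamma^2)\mathcal V^2$. ☐

### Proof of Lemma 3.2

We use two deterministic algorithms for graphs with $m$ edges and polynomially bounded weights. Laplacian systems can be solved to relative error $\eta$ in the energy norm in time $m^{1+o(1)}\log(1/\eta)$ (Chuzhoy et al., 2020). Minimum $s$–$t$ cuts with integer capacities can be found in time $m^{1+o(1)}$ (van den Brand et al., 2023).

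*Proof for $p=2$.* Let $L$ be the Laplacian of $G$ with weights $x_ix_j$. Let $A$ be $L+\kappa I$ with the row and column of $r$ removed. This is a grounded Laplacian whose weights and eigenvalues are polynomially bounded above and below. Solving $Au=2\kappa\mathbf 1$ to inverse-polynomial accuracy therefore gives $u$ with

$$\kappa\mathbf 1\le Au\le3\kappa\mathbf 1.$$

Since $A^{-1}\ge0$ entrywise and $A\mathbf 1\ge\kappa\mathbf 1$, we have $0\le u\le3$.

Set $u_r=0$, $\psi_i=\max\{1-u_i,0\}$ and $x'=\psi\odot x$. If $i\ne r$ and $\psi_i>0$, then

$$(L\psi)_i\le-(Lu)_i\le-\kappa+\kappa u_i=-\kappa\psi_i.$$

For anchored $z$, multiply the identity

$$(\psi_iz_i-\psi_jz_j)^2=\psi_i\psi_j(z_i-z_j)^2+(\psi_i-\psi_j)(\psi_iz_i^2-\psi_jz_j^2)$$

by $x_ix_j$ and sum over the edges. Together with (6), this gives

$$\begin{aligned}\mathcal E_{x'}(z)&=\mathcal E_x(\psi\odot z)-\sum_i\psi_iz_i^2(L\psi)_i\\&\ge\mathcal E_x(\psi\odot z)+\kappa\|\psi\odot z\|^2\ge\tau\mathcal V_x(\psi\odot z)=\tau\mathcal V_{x'}(z).\end{aligned}$$

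Applying (6) to $u$ gives $\tau\|x-x'\|^2\le\tau\mathcal V_x(u)\le u^\top Au\le9n\kappa$. ☐

*Proof for $p=1$.* Choose

$$w_{ij}\in[(1-\beta/8)x_ix_j,\ x_ix_j],\qquad m_i\in[\tau d_ix_i^2,\ (1+\beta/8)\tau d_ix_i^2]$$

as integer multiples of a common inverse-polynomial unit. Find $T\subseteq V\setminus\{r\}$ minimizing $w(\partial T)-m(T)$. This is a minimum cut between $r$ and a new sink joined to each $i\ne r$ with capacity $m_i$. Let $x'$ equal $x$ outside $T$ and zero on $T$.

For $X\subseteq V\setminus(T\cup\{r\})$, comparing $T$ with $T\cup X$ gives

$$w\big(X,V\setminus(T\cup X)\big)\ge m(X).$$

Hence $x'x'^\top$ satisfies (4) with $\gamma=\tau$.

Put $t=\tau\sum_{i\in T}d_ix_i^2$. Applying (6) to $\mathbf 1_T$, and comparing $T$ with the empty set, gives

$$(1-\beta/8)\big((1+\beta)t-n\kappa\big)\le w(\partial T)\le m(T)\le(1+\beta/8)t.$$

Thus $\tau\|x-x'\|^2\le t\le2n\kappa/\beta$. ☐

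### Proof of Lemma 4.2

*Proof.* (a) The function $\Phi(\cdot,s)$ tends to $-\infty$ at the boundary of the positive orthant and at infinity. So a maximizer $x^*$ exists, and $\rho_i(x^*,s)=1$ by (8).

Suppose that $t=\max_jx_j/x_j^*\ge1$ is attained at $i$. In passing from $x^*$ to $x$, the numerator of $\rho_i$ grows by a factor at most $t^2$, and the denominator by exactly $t^{2+\delta}$. Hence $e^{-\eta}\le t^{-\delta}$. In the same way, if $t=\min_jx_j/x_j^*\le1$, then $e^\eta\ge t^{-\delta}$.

This proves the estimate, which implies that $x^*$ is unique and continuous in $s$. Danskin's theorem gives the derivative of $F$. Summing the equations $\rho_i=1$ gives $x^{*\top}Hx^*=\Pi^*-K$, and (9) follows.

(b) Let $Y=\max\{1,\max_{i\in V}s_i\}$. Since $q_i(x_i^*)^{2+\delta}\ge k_i\ge1$,

$$x_i^*\ge q_i^{-1/(2+\delta)}\ge N^{-O(1)}/Y.\tag{11}$$

Substitute this in (9), and use $2K\ln Y\le\kappa Y/2+O(N\log N)$. We obtain

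$$\frac\delta3\Pi^*+\frac\kappa2Y+R\sum_as_a^{-1/R}\le F(s)+O(N\log N).$$

This gives the lower bounds on $F$ and on the slacks, as well as $Y,\Pi^*\le N^{O(1)}$. Each $x_i^*$ is then moderate, by (11) and $q_i(x_i^*)^{2+\delta}\le\Pi^*$. Finally, $x_i^*x_j^*s_{ij}^p\le\Pi^*$ bounds the remaining slacks from above. ☐

### Proof of Lemma 4.3

*Proof.* By linear programming duality, (10) gives a vector $f$ with $|f_a-g_a|\le\xi\ell_a$ and $\langle f,\nabla h\rangle=0$ for all $h$. Explicitly,

$$(1-\xi)g_a^+-(1+\xi)g_a^-\le f_a\le(1+\xi)g_a^+-(1-\xi)g_a^-,\tag{12}$$

$$f_{ij}+f_{ji}=0,\qquad f_i=\sum_{j:\{i,j\}\in E}f_{ij}\quad(i\ne r).\tag{13}$$

**(a)** By Lemma 4.2, the $x_i$ are moderate and $s_a\le N^{O(1)}$. Hence $g_a^+\le N^{O(1)}$.

Let $h$ be 0 at $r$, 1 at the other vertices, and 2 at the nodes in $E$. Every $(\nabla h)_a$ is 1 or 2. So $\langle f,\nabla h\rangle=0$ and (12) imply

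$$\sum_ag_a^-\le3\sum_ag_a^+\le N^{O(1)}.$$

If $s_a\le1$, then $g_a^-\ge1/s_a$. Thus every slack is moderate. By the choice of $R$, we may use from now on that

$$e^{-\beta}\le x_i^\delta\le e^\beta,\qquad e^{-1}\le s_a^{-1/R}\le e.\tag{14}$$

**(b)** Let $z\ge0$ be any anchored vector. Put $h_i=z_i^p/y_i^{p-1}$ for $i\in V\setminus\{r\}$, and $h_r=0$. Name the endpoints of each edge so that $f_{ij}\ge0$. By (13),

$$\sum_{i\ne r}(-f_i)h_i=\sum_{\{i,j\}\in E}f_{ij}(h_j-h_i).\tag{15}$$

We first bound the left side. From (12), (14) and $9(1-\xi)/e\ge3$,

$$-f_ih_i\ge(1-\xi)p\mu_iz_i^p+3d_i(z_i/y_i)^p-(1+\xi)p\kappa z_i^p.\tag{16}$$

On the right side, terms with $j=r$ are nonpositive. For $j\ne r$ we claim that

$$f_{ij}(h_j-h_i)\le(1+\xi)p\,x_ix_j|z_i-z_j|^p+3(z_j/y_j)^p.\tag{17}$$

Applying (12) to the arcs $ij$ and $ji$ gives

$$f_{ij}\le(1+\xi)p\,x_ix_js_{ij}^{p-1},\qquad f_{ij}s_{ji}=-f_{ji}s_{ji}\le(1+\xi)e\le3.$$

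For $p=1$, the first bound proves (17). For $p=2$, put $t=y_{\{i,j\}}=y_i+s_{ij}=y_j+s_{ji}$. Then

$$h_j\le\frac{z_j^2}{t}+s_{ji}\Big(\frac{z_j}{y_j}\Big)^2,\qquad \frac{z_j^2}{t}\le h_i+\frac{(z_j-z_i)^2}{s_{ij}}.$$

The second inequality is Cauchy–Schwarz, and is an equality if $i=r$. Adding the two inequalities and multiplying by $f_{ij}$ proves (17).

Now insert (16) and (17) in (15). Each vertex $j$ occurs in at most $d_j$ edges, so the terms $(z_j/y_j)^p$ on the right are absorbed by those on the left. What remains is

$$\mathcal E_{x_V}(z)+\kappa\|z\|_p^p\ge\frac{1-\xi}{1+\xi}\sum_i\mu_iz_i^p.$$

Since $\frac{1-\xi}{1+\xi}\cdot\frac2{2+\delta}\ge e^{-\delta}\ge e^{-\beta}$, (14) shows that the right side is at least $e^\beta\tau\mathcal V_{x_V}(z)$. This proves (6).

**(c)** Stationarity and (14) give $(Hx)_i/x_i\le e^{2\beta}q_i$. Using $2v_iv_j\le v_i^2x_j/x_i+v_j^2x_i/x_j$, we get for every $v\in\mathbb R^{V\cup J}$

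$$v^\top Hv\le\sum_i\frac{(Hx)_i}{x_i}v_i^2\le\theta^{-1}\sum_i(\lambda_i+\tau d_is_i^p)v_i^2.$$

Given $v\in\mathbb R^V_{\ge0}$, extend it to $J$ by the vector $\theta B^\top v$. After rearranging, and using $v^\top C_0v\ge0$, we obtain

$$\theta^2v^\top Cv+\theta\,\mathcal E_v(y)-\tau\mathcal V_v(y)\le\lambda\|v\|^2.\tag{18}$$

This is not yet a certificate, because of the factor $\theta$ in front of $\mathcal E_v$. We remove that factor by taking a power of $y$. Define

$$\hat y_i=y_i^\theta,\qquad \omega_i=y_i^{p(\theta-1)/2}\quad(i\ne r),\qquad \omega_r=\theta^{-1}\max_{i\ne r}\omega_i.$$

By (a), $\sigma^{-1}\le\omega_i\le\sigma$ for all $i\in V$. Also $\hat y_i^p=\omega_i^2y_i^p$.

For $i,j\ne r$, apply $\sinh(\theta t)\le\theta\sinh t$ with $t=\frac12|\ln(y_i/y_j)|$. This gives $|\hat y_i-\hat y_j|\le\theta(y_iy_j)^{(\theta-1)/2}|y_i-y_j|$, and hence

$$|\hat y_i-\hat y_j|^p\le\theta\,\omega_i\omega_j|y_i-y_j|^p.$$

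By the choice of $\omega_r$, the last inequality also holds on edges at $r$.

For $u\ge0$, put $v=\omega\odot u$. Then $\mathcal E_u(\hat y)\le\theta\mathcal E_v(y)$ and $\mathcal V_u(\hat y)=\mathcal V_v(y)$. Since $C\ge0$ and $\theta\ge\sigma^{-1}$, (18) yields

$$\sigma^{-4}u^\top Cu+\mathcal E_u(\hat y)-\tau\mathcal V_u(\hat y)\le\sigma^2\lambda\|u\|^2.$$

Multiplying by $\sigma^4$ gives (5) for $(z,\sigma^6\lambda)$.

**(d)** Write $\Pi=\Pi_1+\Pi_2$, where $\Pi_1=e^{3\beta}\sum_i\lambda_ix_i^{2+\delta}$. Put

$$W=\sum_{\{i,j\}\in E}x_ix_j(s_{ij}^p+s_{ji}^p),\qquad Z=\kappa\sum_is_i^p.$$

We have $\langle f,s\rangle=0$ because $s=\nabla y$. The left inequality of (12), with (14), therefore gives

$$W+Z\le\frac{1+\xi}{1-\xi}\cdot\frac2{2+\delta}\,\Pi_2+O(N)\le(1-\delta/4)\Pi_2+O(N).$$

By the hypothesis of (d), together with (7) and (14),

$$x^\top\hat Cx\le\sum_i\lambda_ix_i^2+1\le e^{-2\beta}\Pi_1+1\le(1-\delta/4)\Pi_1+1.$$

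Summing the inequalities $\rho_i\ge1-\xi$ gives $(1-\xi)\Pi\le x^\top\hat Cx+W+K$. Combining the three bounds, we get $(1-\xi)\Pi+Z\le(1-\delta/4)\Pi+O(N)$. Hence

$$\delta\Pi+Z=O(N).\tag{19}$$

Since $\sigma\le e^{10}$, it follows that $\kappa\|z\|_p^p\le\sigma^6Z=O(N)$.

Replacing $\lambda$ by $e^{-\delta}\lambda$ changes each $\ln\rho_i$ by at most $\delta$. By Lemma 4.2(a), the new maximizer is entrywise within a factor $e^2$ of $x$. So the new value of $F$ is $O(NR)$, by (9), (14) and (19).

For the lower bound, $x^\top Hx\ge(1-\xi)\Pi-K\ge\frac2{2+\delta}\Pi-K$ gives $\Phi(x,s)\ge-K-2KR$. Lowering $\lambda$ only increases $\Phi$, so the pair is warm. None of these constants depends on how the stationary pair was reached. ☐

### Proof of Lemma 4.5

*Proof.* **Weight updates.** We have $|\partial\ln\rho_i/\partial\ln x_i|\le3$. During an update in step 1, $\ln\rho_i$ therefore keeps its sign and has absolute value at least $\nu/2$. By (8), the update raises $\Phi(x,\bar s)$ by at least $k_i\nu^2/12$.

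Within one execution of step 1, each $\bar s_a$ changes at most once, and $\Phi(\cdot,\bar s)$ is bounded above. Thus each execution terminates.

**Toggles.** We show by induction that $F(s)$ decreases with every toggle. It then stays below its initial value $O(NR)\le N^2$.

Consider a visit to step 3. Each $\bar s_a$ is an entry of a current or earlier true slack vector. Hence $\bar s_a\le e^R$ by Lemma 4.2(b), and

$$\bar\ell_a\bar s_a\ge\bar s_a^{-1/R}\ge1/e.$$

Theorem 4.4 gives $\bar\ell_a|s_a-\bar s_a|\le\nu$ and $\sum_a\bar\ell_a|\Delta_a|\le\nu$. So every $s'$ on the segment from $s$ to $s+\Delta$ satisfies $|s'_a/\bar s_a-1|\le6\nu$. In particular, $s'$ is positive.

By stability, $|\ln\rho_i(x,s')|=O(\nu)$. By Lemma 4.2(a), $x^*(s')$ is then entrywise within a factor $e^{O(\nu/\delta)}$ of $x$. Applying stability again,

$$\Big|\frac{\partial F}{\partial s_a}(s')-\bar g_a\Big|=O(\nu/\delta)\,\bar\ell_a.$$

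A toggle therefore changes $F$ by $-\Gamma\pm O(\nu^2/\delta)$. A toggle is made only if $\Gamma\ge\nu\delta/(200\alpha)$, whereas $\nu^2/\delta=c_\nu\nu\delta/\alpha$. For small $c_\nu$, it lowers $F$ by at least $\Gamma/2$, which completes the induction.

These estimates and Lemma 4.2(b) also show that the values sent to the data structure in step 2 are admissible with $\log U=O(R^2)$.

Since $F\ge-O(NR)$ throughout, the gains $\Gamma$ and the number $t$ of toggles satisfy

$$\sum_{\text{toggles}}\Gamma=O(NR),\qquad t=O\Big(\frac{NR\alpha}{\nu\delta}\Big)=N^{1+o(1)}\delta^{-3}.\tag{20}$$

**Total cost of the weight updates.** We track $\Psi=\Phi(x,\bar s)$. For the analysis, refresh every arc once more at the end.

Consider a refresh of $a$, and let $\bar s_a,\bar g_a,\bar\ell_a$ be the values stored just before it. Since they were stored, the weights on which $g_a$ depends have undergone at most one update. By stability, the refresh changes $\Psi$ by

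$$\bar g_a(s_a-\bar s_a)\pm O(\nu)\,\bar\ell_a|s_a-\bar s_a|.$$

Here $s_a-\bar s_a$ is the sum of $\Delta_a$ over the toggles since the previous refresh of $a$. All those toggles used the same $\bar g_a$ and $\bar\ell_a$. Summing over all refreshes and regrouping by toggles, the total change caused by refreshes is

$$-\sum_{\text{toggles}}\Gamma\pm O(\nu^2t)\ge-O(NR),$$

by (20).

Initially $\Psi\ge-O(NR)$, and finally $\Psi\le F(s)\le O(NR)$. So the weight updates raise $\Psi$ by $O(NR)$ in total, and

$$\sum_{\text{weight updates}}k_i=O(NR/\nu^2)=N^{1+o(1)}\delta^{-4}.$$

We maintain the vector $H(\bar s)x$ and the list of indices that violate the test in step 1. An update of $x_i$ costs $O(k_i)$ arithmetic operations and $O(k_i)$ refreshes. A refresh costs $O(1)$ arithmetic and data structure operations. The toggles cause $tN^{o(1)}$ further refreshes. The running time follows.

**The output.** At termination, Theorem 4.4 gives

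$$|\langle\bar g,\nabla h\rangle|\le\frac\xi2\sum_a\bar\ell_a|(\nabla h)_a|\qquad\text{for all }h.$$

Passing from $\bar s$ to $s$ changes $g_a$ and $\ell_a$ by $O(\nu)\ell_a$, and leaves $|\ln\rho_i|=O(\nu)$. For small $c_\nu$, the pair is stationary. ☐

### Proof of Lemma 4.6

*Proof.* The hypothesis gives $\|z\|_\infty\le N^{O(1)}$. Hence

$$\eta=\min\Big\{1,\ \frac{\beta\Lambda}{5n(1+\|z\|_\infty)}\Big\}$$

is moderate. Set $y_r=0$, $y_i=z_i+\eta$ for $i\ne r$, and $y_{\{i,j\}}=\max\{y_i,y_j\}+\eta$. All slacks and all $q_i$ are then moderate, and $\kappa\sum_is_i^p=O(N)$. On every edge,

$$s_{ij}^p+s_{ji}^p\le(|z_i-z_j|+2\eta)^p+\eta^p\le|z_i-z_j|^p+\beta\Lambda/n.$$

By (5) and (7), every $x\ge0$ therefore satisfies

$$x^\top Hx\le(1+\beta)\Lambda\|x_V\|^2+\|x_J\|^2+\tau\mathcal V_{x_V}(z)\le e^{-3\beta}\sum_iq_ix_i^2.$$

The maximizer has $x_i^*\ge q_i^{-1/(2+\delta)}\ge e^{-R}$. It follows that

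$$\Pi^*=x^{*\top}Hx^*+K\le e^{-2\beta}\Pi^*+K.$$

Hence $\Pi^*=O(N/\beta)$, every $x_i^*$ is moderate, and (9) gives $F(s)\le O(NR)$.

Finally, choose $x_i=q_i^{-1/(2+\delta)}$. Then $\Phi(x,s)\ge-K-2KR$, so the pair is warm. ☐

### Proof of Theorem 4.1

*Proof.* For large $N$, all values of $\delta$ in Algorithm 2 lie in $[N^{-c-1},R^{-2}]$. Consider a round that starts from a certificate $(z,\Lambda_{\mathrm{in}})$ with $\Lambda_{\mathrm{in}}=O(n)$ and $\kappa\|z\|_p^p=O(N)$. The initial certificate has both properties.

Whenever step 3 lowers $\lambda$, Lemma 4.3(c) has just shown that $\mathrm{OPT}\le\sigma^6\lambda$. Since $\sigma^6=e^{60\delta R^2}$, throughout the round we have

$$e^{-61\delta R^2}\,\mathrm{OPT}\le\lambda\le e^\beta\Lambda_{\mathrm{in}}.$$

Thus $\lambda$ stays moderate, and by Lemmas 4.6 and 4.3(d) every call to Algorithm 1 has a warm input. The number of calls in the round is

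$$O\big(R^2+\delta^{-1}\ln(\Lambda_{\mathrm{in}}/\mathrm{OPT})\big).\tag{21}$$

At step 4 we have $x_V^\top Cx_V\ge\lambda\|x_V\|^2+1$, and hence $\|x_V\|^2\ge1/(2n)$. By Lemma 4.3(a) and (b), Lemma 3.2 applies, so $\hat x\hat x^\top$ is feasible. Using $\|x'\|\le\|x_V\|$ and $\|C\|\le2n$,

$$\hat x^\top C\hat x\ge\lambda-4n\frac{\|x_V-x'\|}{\|x_V\|}\ge\lambda-17n^2\sqrt{\frac{\kappa}{\beta\tau}}\ge\lambda-17N^{-2c-2}\ge(1-\delta)\lambda.$$

The last step holds for large $N$, because $\delta\lambda\ge e^{-61}N^{-2c-1}$.

If $\lambda$ was lowered during the round, the current certificate has $\Lambda=\sigma^6e^\delta\lambda$. Otherwise it has $\Lambda=\Lambda_{\mathrm{in}}\le\lambda$. In both cases,

$$\hat x^\top C\hat x\le\mathrm{OPT}\le\Lambda\le e^{63\delta R^2}\,\hat x^\top C\hat x.\tag{22}$$

In particular $\Lambda\le2e^{63}n$. The bound $\kappa\|z\|_p^p=O(N)$ is either inherited or given by Lemma 4.3(d). So the next round starts under the same hypotheses.

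By (21), the first round makes $O(R^3)$ calls to Algorithm 1. In each later round, (22) for the preceding round gives $\ln(\Lambda_{\mathrm{in}}/\mathrm{OPT})\le126\delta R^2$, so there are $O(R^2)$ calls. By Lemma 4.5, each call costs $N^{1+o(1)}\delta^{-4}$ operations. These bounds form a geometric series, and the last round has $\delta=\Theta(\epsilon/R^2)$. The total is therefore $N^{1+o(1)}\epsilon^{-4}$.

In the last round, the factor in (22) is at most $e^{\epsilon/2}\le1+\epsilon$. Undoing the diagonal shift, if one was made, introduces an additive term of at most $\epsilon N^{-c}\le N^{-c}$. ☐
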